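# LL/SC from Polylogarithmically Many Shared Bits, and the Cost of Erasing Its History

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an LL/SC object for $n$ processes needs more shared memory if it must preserve history independence. We count the shared bits used in addition to the object's value. To our knowledge, all previous implementations from bounded base objects use $\Omega(n)$ such bits, whether or not they hide their history.

We show that $O(\log^3 n)$ bits suffice when history need not be hidden. The implementation is deterministic and wait-free. It uses one CAS object, $O(n)$ steps per operation, and quasi-polynomial private memory. It refutes the conjecture of Ellen, Gelashvili, Woelfel, and Zhu that signal detection requires $2^n$ blackboard values.

In contrast, an implementation that preserves quiescent history independence (QHI), in the sense of Bencivenga, Habashi, and Woelfel, needs $\Omega(\sqrt n)$ bits if it is anonymous, or if it also erases private memory. This holds for arbitrary primitives and for Las Vegas algorithms. Their algorithm has both properties. Without these two restrictions, we preserve QHI with a lock-free implementation using $O(\sigma+\log^3 n)$ bits, provided that only $\sigma$ designated processes call SC().

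## 1 Introduction

A Load-Linked/Store-Conditional (LL/SC) object lets a process read a value with LL() and later replace it with SC(). The replacement takes effect only if no successful SC() has intervened. Compare-And-Swap (CAS) cannot detect intervening updates that restore the old value, so implementations of LL/SC from CAS keep additional information in shared memory.

That information may reveal past operations, which is a problem for history-independent data structures built on LL/SC [3, 4]. Bencivenga, Habashi, and Woelfel [5] therefore introduced *QHI-preserving* LL/SC. Its shared memory must return to a canonical state whenever no operation is pending and no LL() is outstanding. Their implementation matches the best known step and space bounds, which suggests that this guarantee is free.

However, that implementation uses $\Theta(n\log n)$ bits for one object, and the smallest known ones use about $n$ bits [1, 3, 12]. This is enough to record explicitly which processes have a link, so any smaller cost of history independence would go unnoticed. We ask:

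> *Does preserving history independence increase the number of shared bits that LL/SC requires?*

For two classes that contain the algorithm of [5], we show that the increase is almost exponential: from $O(\log^3 n)$ to $\Omega(\sqrt n)$. We call the number of shared bits beyond the value the *overhead*.

| Requirement | Overhead | Theorem |
|---|---|---|
| None (also for anonymous processes) | $O(\log^3 n)$, wait-free | 5 |
| QHI-preserving, $\sigma$ designated writers | $O(\sigma+\log^3 n)$, lock-free | 8 |
| QHI-preserving, anonymous processes | $\Omega(\sqrt n)$ | 12 |
| QHI-preserving including private memory, even with one writer | $\Omega(\sqrt n)$ | 14 |
| QHI, even with one writer | at least $n-1$ | 15 |

### 1.1 Improved Space Complexity

Our first algorithm implements LL/SC from one CAS object with overhead $O(\log^3 n)$, and every process may call SC(). Aghazadeh and Woelfel [1] obtained the same $O(n)$ step complexity with overhead $n$. They also proved that a deterministic wait-free implementation from $s$ bounded CAS objects and registers has step complexity at least $(n-1)/s$. Thus our step complexity is optimal for one CAS object.

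Ellen, Gelashvili, Woelfel, and Zhu [10] isolated the space cost of detecting updates in their *signal detection* problem. They proved that its blackboard needs $\Omega(n^2)$ values and conjectured that it needs $2^n$. They proved the conjecture for oblivious processes, and for a signaller that always writes the same value. Our algorithm solves the problem with $2^{O(\log^3 n)}$ values.

The main idea is to replace the set of linked processes by a few short labels. The set cannot be recovered from them. They guarantee only that a label is not produced again until every process it stood for has returned, and this suffices for recycling tags. The price is $n^{O(\log n)}$ bits of private memory per process. With polynomial private memory, we obtain overhead $O(n^\varepsilon)$ for any fixed $\varepsilon>0$.

### 1.2 History Independence

An attacker who obtains a memory image may see private variables as well as shared ones. We call an implementation *fully QHI-preserving* if both return to a canonical state. The algorithm of [5] has this property. It is also anonymous, since it uses no process identifiers.

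We prove that either property forces a QHI-preserving implementation to have overhead $\Omega(\sqrt n)$, regardless of its primitives and step complexity. For anonymous processes with polynomially many private states, the bound rises to $\Omega(n/\log n)$. So the overhead of [5] is optimal in that class up to a factor of $O(\log^2 n)$. The tradeoff of [1] does not give such a bound, as it does not cover the fetch-and-add objects used in [5].

Our second algorithm shows that erasing only shared memory can be much cheaper. With identifiers and one writer, it preserves QHI with overhead $O(\log^3 n)$, whereas QHI itself requires $n-1$ bits. In this setting, the relaxation introduced in [5] therefore saves almost all of the space.

We do not settle the case in which processes have identifiers, keep private history, and may all call SC().

### 1.3 Other Related Work

Constant-time implementations from bounded objects appear in [2, 8, 13], and [6] adds a swap operation to [5]. All use $\Omega(n)$ base objects.

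We use several known ideas. Labels are merged on the schedule of the logarithmic method of Bentley and Saxe [7]. Keeping retired tags in private pools resembles bounded tagging [2] and hazard pointers [14]. The bound on CAS retries follows [1], and the activity counter comes from [5]. Our lower bounds repeatedly shrink a set of possible future outputs, following Stoeckl's bound for deterministic missing item finding [15, Theorem 11], whose counting step comes from [9]. Replaying an execution with copies of anonymous processes is a standard technique [11].

## 2 Preliminaries

We consider $n\ge2$ asynchronous processes, numbered by $[n]=\{1,\dots,n\}$, that apply atomic operations to shared base objects. A *configuration* consists of the *memory state*, meaning the state of all base objects, and each process's *private state*, meaning its local variables in the implementation. Only shared memory operations count as steps. Logarithms are binary.

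An implementation is *anonymous* if all processes have the same code and the same initial private state. It has $\sigma$ *writers* if only $\sigma$ processes, fixed in advance, call SC(). Unless stated otherwise, all processes are writers.

### 2.1 Sequential Specification

We use the interface of [5]. The abstract state is a value, initially $v_0$, together with the set of processes that have an *open link*, initially empty.

- Read() returns the value.
- LL() returns the value and opens the caller's link.
- VL() returns whether the caller's link is open.
- CL() closes the caller's link.
- SC($v$) returns false if the caller's link is closed. Otherwise it writes $v$, closes all links, and returns true.

All implementations must be linearizable. The *overhead* is the least integer $r\ge1$ such that at most $2^r$ memory states occur in executions where every SC() has argument $v_0$. Our algorithms store the value in a separate field, so their space bounds hold for all executions.

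### 2.2 History Independence

An LL() is *outstanding* until its caller completes an SC(), a CL(), or a VL() that returns false. A process is *detached* if it has no pending operation and no outstanding LL(). A configuration is *quiescent* if no operation is pending, and *settled* if all processes are detached. An implementation is

- *QHI* [3] if the abstract state determines the memory state in all reachable quiescent configurations;
- *QHI-preserving* [5] if the value determines the memory state in all reachable settled configurations;
- *fully QHI-preserving* if the value determines the memory state and all private states in all reachable settled configurations.

For one object, a process in [5] keeps between operations only a value and one of $2n+1$ tags. It erases both on becoming detached. Hence that algorithm is fully QHI-preserving.

## 3 Implementation

### 3.1 High-Level Description

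The CAS object stores a tag next to the value, and each successful SC() changes the tag. A process considers its link open while the tag is the one it saw during its LL(). We must therefore keep a tag out of use while some process still relies on it.

A process *registers* under the current tag by inserting its name into a shared *summary*. The summary works like a counter. When a level fills up, the inserting process replaces the labels on that level by one label on the next level. It records privately which labels it replaced, and does not reuse the new label until it has encountered each of them again.

A successful SC() treats the old tag in the same way. The caller takes the tag into its private pool, and does not reuse it until it has again encountered each label that was in the summary. By induction over the levels, every process registered under that tag has by then registered again.

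### 3.2 Summaries

Fix integers $b\ge2$ and $d\ge1$, and a set $\Lambda_0$ of *leaf labels*. A summary $B$ consists of lists $B_0,\dots,B_{d-1}$. Process $p$ inserts $a\in\Lambda_0$ as follows.

```
Insert(B, a):
    j ← 0;  append a to B_0
    while |B_j| = b:
        c ← Merge(B_j);  empty B_j
        j ← j+1;  append c to B_j
```

The list lengths are the base-$b$ digits of the number of insertions since $B$ was last empty. We always keep that number below $b^d$.

Each append creates a *node* carrying the appended label. The children of a node created by a merge are the nodes it replaces. The nodes currently in $B$ are the *roots* of the resulting forest. Labels on different levels are regarded as distinct. We use two merge rules.

**Recycling rule.** The labels on level $j+1$ are $\Lambda_{j+1}=[n]\times\{0,\dots,|\Lambda_j|\}$. Process $p$ keeps a private entry $slot_p[a]$ for each label $a$, initially $\bot$. To merge $B_j$, it picks the least $i\in\{0,\dots,|\Lambda_j|\}$ that differs from $slot_p[a]$ for all $a\in\Lambda_j$. It then sets $slot_p[a]\gets i$ for each $a$ in $B_j$, and returns $(p,i)$.

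**Novelty rule.** The labels are $\Gamma_0=\Lambda_0$ and $\Gamma_{j+1}=[n]\times\Gamma_j$. Process $p$ keeps a private ordering of each $\Gamma_j$. To merge $B_j$, it finds the label $a$ of $B_j$ that comes first in this ordering. It then moves all labels of $B_j$ to the end of the ordering, and returns $(p,a)$.

Let $\Lambda=\bigcup_{j<d}\Lambda_j$ and $\Gamma=\bigcup_{j<d}\Gamma_j$.

### 3.3 The Wait-Free Algorithm

Let $\Lambda_0=[n]$ and $b^d>n$. The CAS object $X$ stores $(val,tag,B)$, where $B$ uses the recycling rule. Initially $val=v_0$, $tag=0$, and $B$ is empty.

Each process has a tag $held$, initially $\bot$, and a flag $linked$, initially false. It also has a table $guard$ indexed by $\Lambda$, initially all $\bot$, and a $pool$ of $|\Lambda|+1$ nonzero tags. The initial pools are pairwise disjoint.

The following two procedures act on the fields of $X$ and on the private variables of their caller $p$. The argument $keep$ is false only in Section 3.4.

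```
Register():
    Insert(B, p);  held ← tag

Retire(v, keep):
    remove from pool the least tag g that is not an entry of guard
    if keep:
        add tag to pool
        for each label a in B:  guard[a] ← tag
    val ← v;  tag ← g;  empty B
```

The call Try($x,f$) runs procedure $f$ on a copy of $x$ and of the private variables, obtaining a new value $x'$. It then executes $X$.CAS($x,x'$) and returns the result. The private changes are kept exactly if the CAS succeeds. Thus a successful Try applies $f$ atomically to the current content of $X$, and a failed one has no effect. In the analysis, a procedure counts as executed only at such a successful CAS.

**Algorithm 1.**

```
LL():
    x ← X.Read();  u ← x.val
    repeat n times:
        if x.tag = held or else Try(x, Register()):
            linked ← true;  return x.val
        x ← X.Read()
    linked ← false;  return u

SC(v):
    if not linked:  return false
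    linked ← false
    repeat n times:
        x ← X.Read()
        if x.tag ≠ held:  return false
        if Try(x, Retire(v, true)):  return true
    return false

VL():    return (linked and X.Read().tag = held)
CL():    linked ← false
Read():  return X.Read().val
```

### 3.4 Preserving Quiescent History Independence

We now count outstanding LL() operations, and reset everything in $X$ except the value when the count reaches zero. An *era* is a maximal interval in which the count is positive. One shared bit per writer tells that writer whether it has initialized its pool in the current era.

We cannot afford such a bit for every process. A process may therefore mistake the current tag for one from an earlier era, and wrongly believe that it is registered. To catch this, each registration also names the process that performed the preceding LL(). A second summary, under the novelty rule, exposes names that are new in this era. When a writer sees such evidence, it discards the old tag for the rest of the era.

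Let $\Lambda_0=\{0,\dots,n\}\times[n]$, $b=2$, and $d=\lfloor\log(n(n+1))\rfloor+1$. Besides $(val,tag,B)$, the object $X$ stores a summary $N$ under the novelty rule, numbers $last,count\in\{0,\dots,n\}$, and a set $W$ of writers. All fields except $val$ are initially zero or empty.

Each process has $held$, initially $\bot$, a flag $active$, initially false, and a set $seen$, initially empty. A writer $p$ also has $pool$, $guard$, and a set $known$. It is assigned a fixed set $G_p$ of $|\Lambda|+|\Gamma|+n+2$ nonzero tags, and these sets are pairwise disjoint.

Each method below, including any internal CL(), is applied atomically by repeating a read of $X$ and a Try until the Try succeeds. Read() is unchanged.

**Algorithm 2.**

```
LL():
    if not active:  active ← true;  count ← count+1
    if held ≠ tag:  held ← tag;  seen ← ∅
    if last ∉ seen:
        add last to seen
        Insert(B, (last,p));  Insert(N, (last,p))
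    last ← p;  return val

SC(v):
    ok ← (active and held = tag)
    if ok:
        if p ∉ W:
            add p to W;  pool ← G_p;  known ← ∅
            set all entries of guard to ⊥
        K ← {labels in N} ∪ {last}
        Retire(v, K ⊆ known)
        known ← known ∪ K;  last ← 0;  empty N
    CL();  return ok

VL():
    if active and held = tag:  return true
    CL();  return false

CL():
    if active:
        active ← false;  count ← count−1
        if count = 0:  reset every field of X except val
```

## 4 Analysis

We regard an entire execution of Algorithm 1 as one era. In both algorithms, executions of Retire divide each era into *epochs*. The tag is constant during an epoch, and the summaries are empty at its start.

### 4.1 Complexity

**Lemma 1.** *In both algorithms, no leaf label is inserted into a summary twice in one epoch, no summary overflows, and Retire always finds a tag. Apart from $val$, the object $X$ needs $O(bd^2\log n)$ bits in Algorithm 1 and $O(\sigma+\log^3n)$ bits in Algorithm 2. Each process needs $n^{O(d)}$ private bits, apart from copies of $X$.*

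*Proof.* After $p$ inserts a leaf, $held_p=tag$ for the rest of the epoch. In Algorithm 1, this prevents a second registration by $p$. In Algorithm 2, it prevents $seen_p$ from being emptied, so $p$ does not insert the same pair again. Hence an epoch has at most $|\Lambda_0|<b^d$ insertions into each summary.

In Algorithm 1, Retire preserves the size of the pool. In Algorithm 2, a pool loses a tag only when $known$ grows, which happens at most $|\Gamma|+n+1$ times per era. So whenever Retire starts, the pool has more than $|\Lambda|$ tags, while $guard$ has only $|\Lambda|$ entries.

Finally, $|\Lambda_j|$ and $|\Gamma_j|$ are at most $(2n)^j|\Lambda_0|$. Labels and tags therefore have $O(d\log n)$ bits, and private tables have $n^{O(d)}$ entries. A summary holds fewer than $bd$ labels, and $W$ takes $\sigma$ bits. ∎

### 4.2 Correctness

**Lemma 2 (Recurrence).** *Under the recycling rule, let $u$ and $u'$ be nodes with the same label, where $u$ is created first. For every leaf $\lambda$ below $u$, a leaf with the label of $\lambda$ is created after $\lambda$ and no later than $u'$.*

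*Proof.* We use induction on the level. On level $0$, the required leaf is $u'$.

Otherwise, let the common label be $(p,i)$. Let $v$ be the child of $u$ whose subtree contains $\lambda$, and let $a$ be the label of $v$. Just after $u$ is created, $slot_p[a]=i$. Just before the merge that creates $u'$, we have $slot_p[a]\ne i$. So in between, $p$ merges a list containing a node $v'$ with label $a$. That list was emptied when $u$ was created, so $v'$ is created after $v$ and before $u'$. Apply the inductive hypothesis to $v$ and $v'$. ∎

**Lemma 3 (Tag Reuse).** *In either algorithm, let $e<f$ be epochs of one era that have the same tag. Then the Retire that ends $e$ has $keep=\mathrm{true}$. Moreover, every process that inserts a leaf in $e$ also inserts a leaf in an epoch strictly between $e$ and $f$.*

*Proof.* Let $g$ be the common tag. We may assume that $f$ is the first epoch after $e$ with tag $g$. In Algorithm 2, regard the pool of a writer $q\notin W$ as being $G_q$. At the start of an era, the pools are pairwise disjoint and do not contain the current tag. Retire preserves this.

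Let $q$ execute the Retire that ends $e$. If $keep$ is false, then $g$ is afterwards neither current nor in any pool, and it cannot return in this era. So $keep$ is true, and $g$ stays in the pool of $q$ until $q$ installs it to start $f$.

Suppose that $p$ inserts leaf $\lambda$ into $B$ during $e$. Let $a$ be the label of the root above $\lambda$ at the end of $e$. Process $q$ sets $guard_q[a]=g$ when it ends $e$, but $guard_q[a]\ne g$ when it selects $g$ for $f$. It does not reinitialize $guard_q$ in between. So it overwrites that entry when ending some epoch $e'$ with $e<e'<f$.

Hence a node with label $a$ is created in $e'$. By Lemma 2, the label of $\lambda$ is inserted again no later than $e'$. By Lemma 1, this happens after epoch $e$. Only $p$ inserts that label. ∎

**Lemma 4.** *In Algorithm 1, the following hold.*

*(a) We have $held_p=X.tag$ if and only if $p$ has registered in the current epoch.*

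*(b) If an operation has $n$ failed Try calls, then another process executes Retire between the operation's first read and its response.*

*Proof.* The variable $held_p$ is the tag of the last epoch in which $p$ registered, or $\bot$ if there is none. By Lemma 3, no later epoch so far has that tag. This proves (a).

For each failed Try, another process performs a successful CAS between that Try and the preceding read. These $n$ successful CAS steps are distinct. If no Retire occurs in the stated interval, they are all registrations in one epoch. By Lemma 1, the other processes perform at most $n-1$ of those. This proves (b). ∎

**Theorem 5.** *For integers $b\ge2$ and $d\ge1$ with $b^d>n$, Algorithm 1 is a deterministic wait-free implementation of LL/SC from one CAS object. It has step complexity $O(n)$ and overhead $O(bd^2\log n)$, and its private tables take $n^{O(d)}$ bits. In particular, overhead $O(\log^3n)$ is achievable. With one more CAS object, the same bounds hold for anonymous processes.*

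*Proof.* The step bound follows from the code, and the space bounds from Lemma 1. Taking $b=2$ and $d=\lfloor\log n\rfloor+1$ gives overhead $O(\log^3n)$. Taking a constant $d>1/\varepsilon$ and $b=\lceil(n+1)^{1/d}\rceil$ gives the overhead $O(n^\varepsilon)$ stated in Section 1.1.

We choose the following linearization points.

- An LL() that returns from its loop is linearized at its successful CAS if it has one, and otherwise at its last read.
- Any other LL() is linearized at its first read.
- A successful SC() is linearized at its successful CAS, and a failed SC() at its response.
- Each remaining operation is linearized at its read, or at its response if it has no read.

We omit pending operations, except for SC() calls that have executed Retire. Since only Retire changes $val$, every LL() and Read() returns the correct value.

It remains to check SC() and VL(). Consider such a call by $p$. Suppose first that $linked_p$ is false at its invocation. Then $p$ has never called LL(), or it has called CL() or SC() since its last LL(), or its last LL() exhausted the loop. Its link is closed in each case, in the last one by Lemma 4(b). So returning false is correct.

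Now suppose that $linked_p$ is true. Immediately after the linearization point of the last LL() by $p$, we have $held_p=X.tag$. Since then, $p$ has not registered, and has not completed a CL() or SC(). By Lemma 4(a), the equality $held_p=X.tag$ holds exactly until that epoch ends, which is exactly as long as the link stays open. So VL() answers correctly, and SC() succeeds only with an open link. If SC() fails, then it has read a different tag or Lemma 4(b) applies. Either way, the link is closed at its response.

An anonymous process can obtain an identifier during its first operation by incrementing a second CAS object, with range $\{0,\dots,n\}$. Each process increments it once, so at most $n-1$ of its attempts fail. ∎

In signal detection [10], $n$ readers and one signaller share a blackboard. In one step, a process reads the blackboard and modifies it arbitrarily. At each of its steps, a reader must report whether the signaller has taken a step since that reader's previous step.

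**Corollary 6.** *Signal detection can be solved with $2^{O(\log^3n)}$ blackboard values.*

*Proof.* Use the content of $X$ for $n+1$ processes, with a fixed value, as the blackboard. The signaller executes Retire($v_0$, true). A reader reports false if $held=tag$, and otherwise executes Register and reports true. The proofs of Lemmas 1–3 and 4(a) do not require the caller of Retire to have registered, so the reports are correct. If a reader's first step must report whether any signal has occurred, one more bit records this. ∎

### 4.3 History Independence

Fix an era of Algorithm 2. A process *visits* an epoch when one of its LL() calls takes effect in it.

**Lemma 7.** *If $p$ visits epoch $e$, and a later epoch $f$ of the same era has the same tag, then $p$ visits an epoch strictly between $e$ and $f$.*

*Proof.* Call a node of $N$ *new* if no earlier node of $N$ in this era has its label. We first show that the parent of a new node is new. Suppose that $q$ merges a list containing a new node with label $a$, and returns $(q,a^*)$. Then $q$ has not merged label $a$ earlier in this era. In its ordering, all labels it has merged in this era come after all other labels. Since $a^*$ comes no later than $a$, process $q$ has not merged $a^*$ earlier in this era either. So it has not produced $(q,a^*)$ earlier in this era, and no other process produces that label.

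We now prove the lemma by induction on $f$. Call a visitor of $e$ *returning* if it has visited an earlier epoch of this era. Just before a returning process $z$ first visits $e$, the variable $held_z$ is the tag of the previous epoch it visited. By the inductive hypothesis, applied with $e$ as the later epoch, this differs from the tag of $e$. So $z$ empties $seen_z$. Consequently, for each value $y$ of $last$ that $z$ encounters in $e$, it inserts $(y,z)$ during $e$.

Let $q$ end epoch $e$. By Lemma 3, it finds $K\subseteq known_q$. We claim that all visitors of $e$ are returning. Otherwise, consider the last visit to $e$ by a process $y$ that is not returning. In no earlier epoch of this era did $last$ equal $y$.

If this is the final visit to $e$, then $y\in K\setminus known_q$, a contradiction. Otherwise, the next visit is by a returning process $z$, so $(y,z)$ is inserted into $N$ during $e$. This leaf is new, and hence so is the root above it at the end of $e$. But all labels in $known_q$ come from earlier epochs of this era. So the label of that root lies in $K\setminus known_q$, again a contradiction.

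Thus $p$ is returning, and it inserts a leaf in $e$. Lemma 3 completes the proof. ∎

**Theorem 8.** *Algorithm 2 is a deterministic, lock-free, QHI-preserving implementation of LL/SC with $\sigma$ writers. It uses one CAS object, has overhead $O(\sigma+\log^3n)$, and its private tables take $n^{O(\log n)}$ bits.*

*Proof.* Lemma 1 gives the space bounds. A Try fails only if another operation takes effect, so the algorithm is lock-free. Linearize Read() at its read, and every other operation at its successful CAS.

If $active_p$ is false, then the link of $p$ is closed. If it is true, then the era has not ended since the last visit by $p$. By Lemma 7, $held_p=tag$ then holds exactly if the epoch of that visit is still current. So the test in SC() and VL() succeeds exactly when the caller's link is open, which proves linearizability.

The field $count$ is the number of active processes, and a detached process is not active. In a settled configuration, $count$ is therefore zero, and all fields except $val$ have their initial values. ∎

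## 5 Lower Bounds

In this section, base objects are arbitrary. We assume only that an operation started in a reachable quiescent configuration can finish when run alone. The implementation may be randomized, provided that linearizability and the stated history independence property hold in every execution.

We use only sequential executions in which every SC() has argument $v_0$. For each process, private state, memory state, and operation, fix one terminating solo run, if there is one. For anonymous implementations, make the same choice for all processes. Operations are now deterministic. Let $r$ be the overhead, and let $M$ be the set of memory states that occur, so that $|M|\le2^r$.

**Observation 9.** *Suppose that $p$ has an open link in one reachable quiescent configuration and a closed link in another. Then the two differ in the memory state or in the private state of $p$. In an anonymous implementation, two processes with the same private state in a reachable quiescent configuration have either both links open or both closed.*

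Otherwise, VL() would give the same answer in two situations that require different answers.

**Lemma 10.** *Let $T$ be a finite nonempty set. Suppose that more than $(3|T|/5)^r$ sequences in $T^r$ are each assigned a state in $M$. Then the sequences assigned to some one state together contain more than $3|T|/10$ distinct elements.*

*Proof.* Some state is assigned more than $(3|T|/10)^r$ sequences, and $k$ elements form only $k^r$ sequences. ∎

### 5.1 Anonymous Processes

Consider an anonymous QHI-preserving implementation, and let $h=\lfloor n/2\rfloor$. Define the *stamp* of an LL() in one of two ways, fixed throughout: as the memory state at its response, or as the caller's private state at its response. Let $s$ be a finite upper bound on the number of stamps.

A *position* is a pair $(C,P)$, where $C$ is reached by an execution of the processes in $[h]$, and $P\subseteq[h]$ is a nonempty set of processes that are detached in $C$. Let $T(C,P)$ be the set of stamps of LL() calls in $P$-only executions from $C$. This set is nonempty.

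If $|P|\ge2$, we can *capture* any $y\in T(C,P)$ as follows.

1. Run $P$ until some $p\in P$ completes an LL() with stamp $y$.
2. Let another process of $P$ call LL() and SC().
3. Let all processes in $P\setminus\{p\}$ call CL().

This yields a position $(C',P\setminus\{p\})$ with $T(C',P\setminus\{p\})\subseteq T(C,P)$. Process $p$ has a closed link and takes no further steps. We fix one such execution for each position and each $y$.

**Lemma 11.** *Suppose that a sequence of captures, including a capture of $y$, leads to $(C,P)$. If a position $(D,Q)$ has the same memory state as $C$, then $y\notin T(D,Q)$.*

*Proof.* Starting from $D$, let all processes in $[h]\setminus Q$ call CL(). The configuration is now settled, so the memory is in its initial state. Next, replay the entire execution leading to $C$, with process $i+h$ in the role of process $i$. This is possible because these processes are still in their initial states.

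The memory state now equals that of $D$, and the processes in $Q$ have taken no steps since $D$. If $y\in T(D,Q)$, we can therefore run $Q$ until some $q\in Q$ completes an LL() with stamp $y$.

Let $p^*$ be the copy of the process that captured $y$. Its link is closed, and its private state has not changed since its own LL() with stamp $y$. If stamps are memory states, then the memory state is also the same as at that earlier point, when its link was open. If stamps are private states, then $p^*$ has the same state as $q$, whose link is open. Both cases contradict Observation 9. ∎

**Theorem 12.** *Every anonymous QHI-preserving implementation with overhead $r$ satisfies $\lfloor n/2\rfloor\le5r^2$. If a process has at most $s$ possible private states between operations, when only $v_0$ is written, then also $\lfloor n/2\rfloor\le r(1+4\log s)$.*

*Proof.* Let $(C,P)$ be a position with $|P|>r$, and write $T=T(C,P)$. We claim that at most $r$ captures lead to a position whose set of stamps has size at most $4|T|/5$.

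Suppose not. Then each of $r$ successive captures has more than $4|T|/5$ choices, all in $T$. Assign to each sequence of choices the resulting memory state. By Lemma 10, the sequences leading to some state $x$ together capture more than $3|T|/10$ stamps. Let $(D,Q)$ result from one of these sequences. By Lemma 11, $T(D,Q)$ contains none of those stamps. Hence $|T(D,Q)|<7|T|/10$, a contradiction.

Let $k=\lfloor\log_{5/4}s\rfloor+1$. If $h>kr$, we can apply the claim $k$ times, starting from the initial configuration with $P=[h]$. This leaves at most $(4/5)^ks<1$ stamps, which is impossible. Thus $h\le kr\le r(1+4\log s)$.

Using private states as stamps gives the second bound. Using memory states gives $s=2^r$, and hence the first bound. ∎

### 5.2 Erasing Private Memory

Now consider a fully QHI-preserving implementation, possibly with identifiers. Fix a writer $w$, and call the other $\nu=n-1$ processes *readers*. Only $w$ will call SC().

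A detached process is always in its initial private state. Indeed, the other processes can call CL() and thereby produce a settled configuration with value $v_0$, which must be the initial configuration.

We can no longer copy a process. Instead, we imitate the effect of its LL() with a group of other processes. For a reader $p$ and $y\in M$, let $\varphi_p(y)$ be the memory state after $p$ runs LL() from its initial private state and memory state $y$. If this run does not exist or ends outside $M$, put $\varphi_p(y)=y$. For a set $S$ of readers, let $\varphi_S$ apply the maps $\varphi_p$, for $p\in S$, in increasing order of $p$.

A set $A$ of readers *hides* a reader $p\notin A$ *at* $y$ if
$$\varphi_{S\cup\{p\}}(y)=\varphi_{S'}(y)\qquad\text{for some }S,S'\subseteq A.$$
Any superset of $A$ that excludes $p$ then also hides $p$ at $y$.

**Lemma 13.** *If $\nu>20r$, then there is a set $R$ of at most $20r^2$ readers that, at every $y\in M$, hides all but at most $\nu/10$ of the readers outside $R$.*

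*Proof.* Fix $y$. In any set $A'$ of readers, at most $r$ members $p$ are not hidden by $A'\setminus\{p\}$ at $y$. Otherwise, take $r+1$ such members. Two distinct subsets $S_1,S_2$ of them satisfy $\varphi_{S_1}(y)=\varphi_{S_2}(y)$, because $|M|\le2^r$. A member of their symmetric difference is then hidden, a contradiction.

Choose a uniformly random set $A$ of $20r$ readers, and a uniformly random reader $p\notin A$. Given $A\cup\{p\}$, the reader $p$ is uniform in that set. So $A$ fails to hide $p$ at $y$ with probability at most $r/(20r+1)<1/20$. By Markov's inequality, the probability that $A$ fails to hide more than $\nu/10$ readers outside $A$ is less than $1/2$.

Let $R$ be the union of $r$ independent choices of $A$. It violates the requirement at $y$ with probability less than $2^{-r}$. A union bound over $M$ finishes the proof. ∎

**Theorem 14.** *Every fully QHI-preserving implementation with overhead $r$ satisfies $n-1<48r^2$, even if it has only one writer.*

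*Proof.* Suppose that $\nu\ge48r^2$, and fix $R$ from Lemma 13. In this proof, a *position* is a pair $(C,P)$, where $C$ is reachable and all processes of $P\supseteq R\cup\{w\}$ are detached in $C$.

Let $T(C,P)$ be the set of final memory states of those $P$-only executions from $C$ that end with all of $R$ detached. It contains the memory state of $C$. Since detached processes are in their initial states, it depends only on that memory state and on $P$.

We claim that if at most $4r^2-r$ readers lie outside $P$, then there is a position $(C',P')$ with
$$|P'|=|P|-r\qquad\text{and}\qquad |T(C',P')|\le\tfrac45\,|T(C,P)|.$$
Starting from the initial configuration with $P=[n]$, we can apply this claim $4r$ times. The result is a nonempty set of size at most $(4/5)^{4r}2^r<1$, a contradiction.

To prove the claim, write $T=T(C,P)$. Call a reader outside $R$ *good* if $R$ hides it at $4|T|/5$ or more states of $T$. By Lemma 13 and double counting, at most $\nu/2$ readers outside $R$ are not good. The number of good readers in $P$ is therefore at least
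$$\nu/2-20r^2-(4r^2-r)\ge r.$$
Choose distinct good readers $p_1,\dots,p_r\in P$, and let $P'=P\setminus\{p_1,\dots,p_r\}$.

Put $C_0=C$. For $i=1,\dots,r$, choose a state $y_i\in T(C_{i-1},P')$ at which $R$ hides $p_i$. Let $S_i,S_i'\subseteq R$ satisfy
$$z_i:=\varphi_{S_i\cup\{p_i\}}(y_i)=\varphi_{S_i'}(y_i).$$
Obtain $C_i$ from $C_{i-1}$ as follows.

1. Run $P'$ until the memory state is $y_i$ and all of $R$ is detached.
2. Let the readers in $S_i\cup\{p_i\}$, which are all detached, call LL() in increasing order. The memory state is now $z_i$, and the link of $p_i$ is open.
3. Let $w$ call LL() and SC(), which closes that link.
4. Let all processes in $P'$ call CL().

Each $(C_i,P')$ is a position. Since $C_i$ is reached from $C$ by a $P$-only execution, $T(C_i,P')\subseteq T$.

No $y_i$ belongs to $T(C_r,P')$. Otherwise, $P'$ could return from $C_r$ to memory state $y_i$ with $R$ detached, and the readers in $S_i'$ could then produce $z_i$. Process $p_i$ has taken no step since its LL(), and its link is now closed. This contradicts Observation 9.

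Suppose that every position $(C_i,P')$ obtainable in this way, for $0\le i\le r$, has $|T(C_i,P')|>4|T|/5$. Since $p_i$ is good, there are then always more than $3|T|/5$ choices for $y_i$. By Lemma 10, the sequences $(y_1,\dots,y_r)$ leading to some one memory state together contain more than $3|T|/10$ elements. These sequences all have the same set $T(C_r,P')$, and it contains none of their elements. Its size is thus less than $7|T|/10$. This contradiction proves the claim. ∎

### 5.3 Quiescent History Independence

For comparison with Theorem 8, we record a simple bound for QHI itself. It is an analogue of the bound in [10] for a signaller that always writes the same value. The $n$-bit implementation of [3] matches it to within one bit.

**Theorem 15.** *Every QHI implementation has overhead at least $n-1$, even if it has only one writer.*

*Proof.* For a set $S$ of readers, let $\mu(S)$ be the memory state that represents value $v_0$ with open links $S$. Suppose that $\mu(S)=\mu(S')$ and $p\in S\setminus S'$. From the initial configuration, let all of $S$ call LL(). Then let $w$ call LL() and SC(), and let all of $S'$ call LL(). The memory state and the private state of $p$ are the same after the first group of LL() calls and at the end. The link of $p$ is open at the first point and closed at the second, contradicting Observation 9. So $\mu$ takes $2^{n-1}$ distinct values. ∎

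## 6 Conclusion

LL/SC does not need a shared bit for each process. It can be implemented with $O(\log^3n)$ additional shared bits if processes may keep a private record of their past. Preserving quiescent history independence raises the overhead to $\Omega(\sqrt n)$ if that record must be erased too, or if processes are anonymous. With identifiers and polylogarithmically many writers, a lock-free implementation can erase shared memory alone at polylogarithmic overhead.

Three gaps remain. Without history independence, the optimal overhead lies between $\Omega(\log n)$ and $O(\log^3n)$. For fully QHI-preserving implementations, we do not know whether $\Omega(\sqrt n)$ can be raised to $\Omega(n)$. Finally, we do not know whether the term $\sigma$ in Theorem 8 can be removed.
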